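# Exact Conditions for Bayes Factor Consistency in the One-way Random Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes factor for testing a zero variance component in the one-way random effects model. For balanced normal data and one special prior, Wang and Sun (2014) proved consistency outside an explicit region of alternatives. We determine this region, up to its endpoint, for every sequence of priors on the variance ratio and every sequence of designs that admits a consistent test. We also give necessary and sufficient conditions for consistency under the null model and for the region to be empty. These conditions do not require normality. Among the consequences is a closed-form Bayes factor with no inconsistency region.

## 1 Introduction

Let the data follow the one-way random effects model
$$y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r_i, \tag{1}$$
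with $p\ge2$ units of sizes $r_i\ge1$ and $n=\sum_i r_i>p$ observations. In the normal model, the effects $a_i\sim N(0,\sigma_a^2)$ and the errors $e_{ij}\sim N(0,\sigma^2)$ are independent. With $\tau=\sigma_a^2/\sigma^2$, the problem is to test
$$M_0:\tau=0\qquad\text{versus}\qquad M_1:\tau>0 .$$

Let $BF_{10}$ be a Bayes factor for this problem. All limits are taken along a sequence of designs with $n\to\infty$, the true parameters being fixed. We call $BF_{10}$ *consistent under $M_0$* if it tends to zero in probability when $\tau=0$. It is *consistent at* $\tau>0$ if it tends to infinity in probability at that value. It is *fully consistent* if it is consistent under $M_0$ and at every $\tau>0$.

For balanced designs, $r_i\equiv r\ge 2$, Wang and Sun (2014) distinguished three scenarios:

**Scenario 1.** $r\to\infty$ with $p$ fixed.

**Scenario 2.** $p\to\infty$ with $r$ fixed.

**Scenario 3.** $p\to\infty$ and $r\to\infty$.

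They used a prior that depends on $n$ and gives a closed-form Bayes factor. Their main theorem shows that it is fully consistent in Scenarios 1 and 3. In Scenario 2 it is consistent under $M_0$ and for $\tau>r^{1/(r-1)}-1$, and inconsistent for positive $\tau$ below this threshold. They regarded this region as the cost of a closed form. They left open whether priors free of $n$ remove it, what happens for other hyperparameters, and what happens in unbalanced designs.

Other work on model (1) also concerns particular priors. Westfall and Gönen (1996) treated Scenarios 1 and 2. García-Donato and Sun (2007) proved consistency for intrinsic and divergence-based priors, and Kang, Wang and Lu (2015) did so for integral priors in all three scenarios.

For fixed effects, Berger, Ghosh and Mukhopadhyay (2003) related inconsistency to the support of a fixed mixing prior when $\sigma^2$ is known. Inconsistency regions were computed prior by prior by Maruyama (2009), Moreno, Girón and Casella (2010), Wang and Sun (2012), and Moreno, Serrano-Pérez and Torres-Ruiz (2025). Mukhopadhyay (2015) allowed non-normal errors for a particular mixture of $g$-priors. These fixed effects Bayes factors depend on the data through a single statistic, which is no longer so in the unbalanced model (1).

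We replace the three scenarios by the single requirement
$$m=\min\{\,n-p,\ n-\max_i r_i\,\}\to\infty, \tag{2}$$
without which no test is consistent. The prior on $\tau$ is arbitrary and may change with the design. Our results are as follows.

1. We find the inconsistency region of every such Bayes factor, up to its endpoint.
2. We give necessary and sufficient conditions for consistency under $M_0$ and for full consistency. They remain valid for non-normal data with four moments, and the number four cannot be lowered for the errors.
3. We answer the three open questions above, and show that a closed form does not force an inconsistency region.

Section 2 puts the Bayes factor in a convenient form. Section 3 states the main theorem, Section 4 applies it to specific priors, and Section 5 concludes. The lemmas and proofs are in the Appendix.

## 2 Bayes factor

As in García-Donato and Sun (2007) and Wang and Sun (2014), we give $(\mu,\sigma^2)$ the prior density $1/\sigma^2$ under both models. Under $M_1$ the variance ratio independently receives a proper prior $\Pi_n$ on $(0,\infty)$. We write $t$ for the variable of integration and keep $\tau$ for the true value.

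Put $N=n-1$, $q=p-1$ and $\nu=n-p$. Let $W_E$ and $W_T$ be the within-unit and total sums of squares. Integrating $\mu$ and $\sigma^2$ out of the normal likelihood gives $BF_{10}=\int L\,d\Pi_n$, where
$$L(t)=\Big\{\frac{\sum_i\omega_i}{n}\prod_i(1+r_it)\Big\}^{-1/2}\Big\{\frac{W_E+\sum_i\omega_i(\bar y_{i\cdot}-\bar y_\omega)^2}{W_T}\Big\}^{-N/2}. \tag{3}$$
Here $\omega_i=r_i/(1+r_it)$ and $\bar y_\omega=\sum_i\omega_i\bar y_{i\cdot}/\sum_i\omega_i$.

An important example is the Pearson type VI prior, with density
$$\pi(t)=\frac{\kappa(\kappa t)^\beta(1+\kappa t)^{-\alpha-\beta-2}}{B(\alpha+1,\beta+1)},\qquad \alpha,\beta>-1,\quad\kappa>0. \tag{4}$$
For a balanced design with $\kappa=r$ and $\beta=\nu/2-\alpha-2$, it gives the closed form of Maruyama (2009) and Wang and Sun (2014),
$$BF_{10}=\frac{\Gamma(q/2+\alpha+1)\Gamma(\nu/2)}{\Gamma(N/2)\Gamma(\alpha+1)}\Big(\frac{W_T}{W_E}\Big)^{\nu/2-\alpha-1}. \tag{5}$$

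For general priors we use the standard spectral form of the restricted likelihood; see, for example, Crainiceanu and Ruppert (2004). Let $\mathbf Z$ be the $n\times p$ incidence matrix, $\mathbf C$ the $n\times n$ centering matrix, and $\mathbf r=(r_1,\dots,r_p)'$. The matrix
$$\mathbf Z'\mathbf C\mathbf Z=\operatorname{diag}(\mathbf r)-\mathbf r\mathbf r'/n$$
has positive eigenvalues $\lambda_1\ge\dots\ge\lambda_q$, with orthonormal eigenvectors $\mathbf f_k$. These eigenvalues interlace the unit sizes, so $1\le\lambda_k\le\max_ir_i$. Set $\lambda_k=0$ for $q<k\le N$. Sums over $k$ stop at $q$ unless the limit $N$ is displayed.

The vectors $\mathbf g_k=\mathbf C\mathbf Z\mathbf f_k/\sqrt{\lambda_k}$ are orthonormal. With $z_k=\mathbf g_k'\mathbf Y$, where $\mathbf Y$ is the data vector, we have $W_T=W_E+\sum_kz_k^2$ and
$$L(t)=\prod_k(1+\lambda_kt)^{-1/2}\Big\{\frac{W_E+\sum_kz_k^2/(1+\lambda_kt)}{W_T}\Big\}^{-N/2}. \tag{6}$$

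The following quantities depend only on the design:
$$\bar\lambda=\frac1N\sum_k\lambda_k,\qquad \mathcal I=\sum_{k=1}^N(\lambda_k-\bar\lambda)^2,$$
$$u(t)=\frac1N\sum_{k=1}^N\frac1{1+\lambda_kt},\qquad v_k(t)=1-\frac1{u(t)(1+\lambda_kt)}\quad(k\le q),$$
$$D(t)=\frac12\sum_k\log(1+\lambda_kt)+\frac N2\log u(t),\qquad G(t)=\sum_k\lambda_kv_k(t).$$
Since $\sum_kv_k=\nu(1/u-1)$, formula (6) becomes
$$\log L(t)=-D(t)+\frac N2\log\frac{W_T}{W_T-A(t)},\qquad A(t)=\sum_kv_k(t)(z_k^2-s^2), \tag{7}$$
where $s^2=W_E/\nu$. Thus $D(t)$ is a deterministic penalty, while $G(t)$ measures the signal, because $EA(t)=\sigma^2\tau G(t)$.

In a balanced design, $m\ge n/2$ and
$$\mathcal I=\frac{q\nu r^2}{N},\qquad G(t)=\frac{q\nu r^2t}{N+\nu rt},\qquad D(t)=\frac N2\log\Big(1+\frac{\nu rt}N\Big)-\frac\nu2\log(1+rt).$$

## 3 Model selection consistency

The Bayes factor is always computed from the normal model, but the data need only satisfy the following condition.

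**Condition A.** The effects and errors are mutually independent. The variables $e_{ij}/\sigma$ have a common fixed distribution with mean 0, variance 1 and finite fourth moment. Under $M_1$ the same is true of the variables $b_i=a_i/\sigma_a$, and their distribution has no atoms.

For integers $J\ge1$, define
$$H_J(t,\tau)=\frac N2\log\frac{N+\tau\sum_{k>J}\lambda_k}{N+\tau\sum_{k>J}\lambda_k\{1-v_k(t)\}},$$
$$B_J(\tau)=\int\exp\{H_J(t,\tau)+G(t)/J-D(t)\}\,\Pi_n(dt).$$
With $\inf\emptyset=\infty$, put
$$h=\inf\{\tau>0:\ B_J(\tau)\to\infty\text{ for every fixed }J\}. \tag{8}$$
The number $h$ is determined by the designs and priors alone.

**Theorem 1.** *Assume Condition A and $m\to\infty$. Let $\Pi_n$ be any sequence of probability distributions on $(0,\infty)$.*

*(a) The Bayes factor is consistent under $M_0$ if and only if*
$$\Pi_n\big((0,x/\sqrt{\mathcal I}\,]\big)\to0\qquad\text{for every }x>0. \tag{9}$$
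*In that case, under $M_0$,*
$$\log BF_{10}=\{1+o_P(1)\}\log\int e^{-D}\,d\Pi_n .$$

*(b) The Bayes factor is consistent at every $\tau>h$. If the random effects are normal, or if $\lambda_1^2/\mathcal I\to0$, it is inconsistent at every $\tau\in(0,h)$.*

*(c) The Bayes factor is consistent at every $\tau>0$ if and only if*
$$\int e^{\epsilon G-D}\,d\Pi_n\to\infty\qquad\text{for every }\epsilon>0. \tag{10}$$
*This is also equivalent to $h=0$.*

The proof is given in the Appendix.

The first $J$ eigenvalues are omitted from $H_J$ because a few large units obey no law of large numbers. Their realized effects can be nearly equal with a probability that does not vanish. Such units still contribute a random positive multiple of $G$, which the term $G/J$ represents.

The next result shows that the assumptions on the design and on the errors are needed.

**Theorem 2.**

*(a) If $m\not\to\infty$, then no sequence of tests has error probabilities tending to zero at all parameter values of the normal model.*

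*(b) Let the errors have a scaled Student distribution with $\theta\in(2,4)$ degrees of freedom. There are designs with $m\to\infty$ such that, for every prior (4) with fixed hyperparameters, $\liminf\Pr(BF_{10}>1)\ge1/2$ under $M_0$.*

Atoms must also be excluded. If $b_1$ has an atom and $p$ is fixed, then with fixed positive probability all effects coincide and the data follow $M_0$.

## 4 Results for specific priors

Throughout this section we assume Condition A and $m\to\infty$. The first corollary answers the questions of Wang and Sun (2014).

**Corollary 1.**

*(a) A prior $\Pi$ that does not depend on the design is always consistent under $M_0$. It is fully consistent if and only if $\Pi((0,\epsilon])>0$ for all $\epsilon>0$, or $p/m\to0$.*

*(b) The prior (4) with fixed $\alpha,\beta$ and arbitrary $\kappa=\kappa_n$ is consistent under $M_0$ if and only if $\kappa/\sqrt{\mathcal I}\to0$. It is fully consistent if and only if, in addition, $\log\kappa=o(m)$.*

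*(c) The prior (4) with fixed $\alpha$, $\beta=\nu/2-\alpha-2$ and $\kappa=n/p$ is always consistent under $M_0$. It is fully consistent if and only if $p/m\to0$.*

Wang and Sun simulated balanced designs with fixed $\alpha,\beta$ and $\kappa\in\{1,1/n,r\}$, and suggested that all these choices are fully consistent. Part (b) confirms this for $\kappa=1$ and $\kappa=1/n$. For $\kappa=r$ it holds exactly when $p\to\infty$. The failure for fixed $p$ agrees with the behavior of the hyper-$g$ prior found by Liang et al. (2008).

For the prior in part (c), the threshold can be computed explicitly.

**Corollary 2.** *Suppose that the unit sizes are bounded and that their empirical distribution converges to the law of a variable $R$ with $\bar r=ER>1$. Put*
$$\ell(t)=\frac1{\bar r}E\frac R{1+Rt},\qquad \varphi(t)=\exp\Big\{\frac{E\log(1+Rt)}{\bar r}\Big\}\Big(1+\frac1{\bar rt}\Big)^{1-1/\bar r}.$$
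*For the prior of Corollary 1(c), the Bayes factor is consistent for $\tau>h$ and inconsistent for $0<\tau<h$, where*
$$h=\inf_{t>0:\ \varphi(t)\ell(t)<1}\ \frac{\varphi(t)\{1-t\ell(t)\}-1}{1-\varphi(t)\ell(t)}. \tag{11}$$
*If $R\equiv r$, then $h=r^{1/(r-1)}-1$.*

In a balanced design, $p/m\to0$ is equivalent to $r\to\infty$. Hence the main theorem of Wang and Sun (2014) is the balanced normal case of Corollaries 1(c) and 2.

The inconsistency region can be removed without giving up formula (5).

**Corollary 3.**

*(a) In balanced designs, the Bayes factor (5) with*
$$\alpha+1=\frac{(n-p)\,n^{1/4}}{2(r+n^{1/4})}$$
*is fully consistent whenever $n\to\infty$.*

*(b) In arbitrary designs, the Bayes factor $L(m^{-1/4})$ given by (3) is fully consistent.*

By Theorem 2(a), a fully consistent closed-form Bayes factor therefore exists whenever a consistent test exists in the normal model.

Both priors in Corollary 3 move slowly toward the null. Alternatives that approach the null as $n$ grows have been used for other purposes, for example by Johnson (2013). If a heavy-tailed prior is preferred, one can average the prior in (a) with that of Wang and Sun. The resulting Bayes factor is the average of two expressions (5), and it is still fully consistent.

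## 5 Concluding remarks

Full consistency in model (1) amounts to three requirements. The design must satisfy (2). The prior must place vanishing mass at distances of order $\mathcal I^{-1/2}$ from the null, as in (9). It must also keep enough mass where the penalty $D$ is small relative to the signal $G$, as in (10). Under Condition A, none of these depends on the distributions of the data.

Theorem 1 makes no statement at the endpoint $\tau=h$ when $0<h<\infty$. For non-normal effects with $\lambda_1^2/\mathcal I\not\to0$, it decides whether the inconsistency region is empty, but otherwise only bounds the region by $h$. Our proofs use the inequality $\lambda_q\ge\bar\lambda$, which can fail when covariates are present, so that extension needs further arguments.

## 6 Appendix

We first prove four lemmas. Their estimates are uniform over $t\in(0,\infty)$, which is what allows the prior to be arbitrary. By invariance we take $\mu=0$ and $\sigma=1$ when studying the Bayes factor. The event $W_T=0$ has vanishing probability and is ignored. Write $\psi(w)=w-1-\log w$ and $v=(v_1,\dots,v_q)$, and let $\|\cdot\|$ be the Euclidean norm.

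**Lemma 1.** *For every design and every $t>0$, the following hold.*

*(i) $1>v_1\ge\dots\ge v_q\ge0$, $\ \bar\lambda\le1$, $\ m/2\le\nu\bar\lambda\le2m$, and $m/2\le\mathcal I\le4m^2$.*

*(ii) $G\ge mt/\{2(1+t)\}$, $\ G\ge v_1\max(\lambda_1,\mathcal I/\lambda_1)$, and $0\le D\le tG/2$.*

*(iii) $\sum_kv_k\le\sqrt{8\nu D}+8D$ and $G\le\min(N,\,2m+8D)$.*

*(iv) $D\ge\frac12\min(\nu,q)\,\psi\big((1+t)^{-1/2}\big)$.*

*(v) $\|v\|\,\|v'\|\le4D'$, where the derivatives are in $t$. In particular, $D$ is nondecreasing.*

*(vi) For every $x>0$ there is $x'$ such that, for all sufficiently large $m$,*
$$t\sqrt{\mathcal I}\le x\ \Rightarrow\ D(t)\le x',\qquad D(t)\le x\ \Rightarrow\ t\sqrt{\mathcal I}\le x'.$$

**Proof.** (i) Let $d=n-\max_ir_i$ and $S=\sum_k\lambda_k=n-\sum_ir_i^2/n$. Then $d\le S\le\min(N,2d)$. Since $\max(\nu,d)\le N\le\nu+d$, we get
$$\sum_k(\lambda_k-\bar\lambda)=\nu\bar\lambda=\nu S/N\in[m/2,\,2m].$$
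All terms of this sum are nonnegative. The bounds on $\mathcal I=\sum_k\lambda_k(\lambda_k-\bar\lambda)$ follow from $1\le\lambda_k\le\min(2d,\nu+1)\le2m$.

Write $1/u=1+\tilde\lambda t$. Jensen's inequality gives $0\le\tilde\lambda\le\bar\lambda\le1$. The claims on $v$ follow from
$$v_k=\frac{(\lambda_k-\tilde\lambda)t}{1+\lambda_kt}. \tag{12}$$

(ii) By (12),
$$\lambda_kv_k\ge\frac{t(\lambda_k-\bar\lambda)}{1+t},\qquad v_k\ge\frac{v_1(\lambda_k-\bar\lambda)}{\lambda_1}.$$
Together with $G\ge\lambda_1v_1$, these give the lower bounds on $G$.

For $k\le N$, put $w_k=1/\{u(1+\lambda_kt)\}$. These numbers have mean one, and $1/w_k-1=ut(\lambda_k-\tilde\lambda)$. Summing $w_k(1+\lambda_kt)=1+\tilde\lambda t$ over $k\le N$ shows that $G=N(\bar\lambda-\tilde\lambda)$. Therefore
$$0\le\sum_{k=1}^N\psi(w_k)=2D=\sum_{k=1}^N\log\frac1{w_k}\le\sum_{k=1}^N\Big(\frac1{w_k}-1\Big)=utG\le tG. \tag{13}$$

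(iii) Put $y=1/u-1$, so that $\sum_kv_k=\nu y$. The last $\nu$ terms in (13) give
$$2D\ge\nu\psi(1+y)\ge\nu\min(y,y^2)/4.$$
Hence $\nu y\le\sqrt{8\nu D}+8D$ and $\nu y\le\nu+8D$. It follows that
$$G=\sum_k(\lambda_k-1)v_k+\nu y\le S-q+\nu y\le2\nu+8D.$$
Also $G\le S\le\min(N,2d)$.

(iv) If $1/u\ge(1+t)^{1/2}$, then $\nu$ of the $w_k$ are at least $(1+t)^{1/2}$. Otherwise $q$ of them are at most $(1+t)^{-1/2}$. Now use (13) and the inequality $\psi(w)\ge\psi(1/w)$ for $w\ge1$.

(v) Let $V=\sum_{k=1}^N(w_k-1)^2$. Differentiation gives
$$t(\log w_k)'=u(w_k-1-V/N),\qquad tD'=uV/2 .$$
For $k\le q$ we have $w_k=1-v_k\le1$, so $0\le tv_k'\le u(v_k+V/N)$. Since $\|v\|^2\le\min(V,q)$,
$$t\|v\|\,\|v'\|\le u\big(\|v\|^2+\|v\|\sqrt q\,V/N\big)\le2uV=4tD'.$$

(vi) The map $\lambda\mapsto1/(1+\lambda t)$ is $t$-Lipschitz on $[0,\infty)$, so $V\le t^2\mathcal I/u^2$. Thus $D'\le t(1+t)\mathcal I/2$, and $D(t)\le\mathcal It^2/2$ for $t\le1$.

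Conversely, suppose $D\le x$. By (13), every $w_k$ lies in a compact subset of $(0,\infty)$ depending only on $x$. On this set $(1/w-1)^2\le C_x\psi(w)$. Hence
$$\frac{\mathcal It^2}{(1+t)^2}\le u^2t^2\sum_{k=1}^N(\lambda_k-\tilde\lambda)^2\le2xC_x .$$
Both implications follow because $\mathcal I\ge m/2$. ∎

The next lemma is an elementary maximal inequality of Rademacher–Menshov type.

**Lemma 2.** *Let $\chi_1,\dots,\chi_q$ satisfy $E(\sum_kc_k\chi_k)^2\le K\sum_kc_k^2$ for all real $c_k$. Put $T_j=\sum_{k\le j}\chi_k$ and $U=\max_jj^{-4/5}|T_j|$. Then $EU^2\le22K$. Moreover, simultaneously for all $c_1\ge\dots\ge c_q\ge0$,*
$$\Big|\sum_kc_k\chi_k\Big|\le U\,c_1^{1/5}\Big(\sum_kc_k\Big)^{4/5}.$$

**Proof.** With $T_0=0$, we have $U^2\le\sum_kk^{-8/5}|T_k^2-T_{k-1}^2|$. The Cauchy–Schwarz inequality gives $E|T_k^2-T_{k-1}^2|\le2K\sqrt k$, and $\sum_{k=1}^\infty k^{-11/10}\le11$. This proves the first claim.

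With $c_{q+1}=0$, summation by parts bounds the weighted sum by $U\sum_j(c_j-c_{j+1})j^{4/5}$. Hölder's inequality finishes the proof. ∎

Put $\eta_k=\mathbf f_k'\mathbf b$ and $\xi_k=\mathbf g_k'\mathbf e$, so that
$$z_k=\sqrt{\tau\lambda_k}\,\eta_k+\xi_k.$$
For a vector $\mathbf x$ of independent, identically distributed standardized variables and a symmetric matrix $\mathbf M$,
$$\operatorname{Var}(\mathbf x'\mathbf M\mathbf x)=2\operatorname{tr}\mathbf M^2+(Ex_1^4-3)\sum_iM_{ii}^2 .$$
Hence Lemma 2 applies to $\xi_k^2-1$ and to $\eta_k^2-1$, with $K$ free of the design. It also applies to the products $\eta_k\xi_k$, which are orthonormal. The same variance formula gives $s^2=1+O_P(\nu^{-1/2})$.

**Lemma 3.** *Let $\tau=0$ and $m\to\infty$. For each $\epsilon>0$,*
$$|\log L(t)+D(t)|\le\epsilon D(t)+O_P(1)\qquad\text{uniformly in }t.$$

**Proof.** Write $A=X-(s^2-1)\sum_kv_k$, where $X(t)=\sum_kv_k(t)(\xi_k^2-1)$. By Lemma 2, $\sup_t|A|=o_P(N)$. Also $W_T/N\to1$ in probability. By (7) and the mean value theorem, with probability tending to one,
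$$|\log L+D|\le|A|\qquad\text{for all }t.$$

Lemma 1(v) gives $E|XX'|\le K\|v\|\,\|v'\|\le4KD'$. Since $X(0)=0$ and $D$ is nondecreasing,
$$E\sup_t\frac{X^2}{(1+D)^{3/2}}\le\int_0^\infty\frac{2E|XX'|}{(1+D)^{3/2}}\,dt\le8K\int_0^\infty\frac{D'}{(1+D)^{3/2}}\,dt\le16K.$$
Combining this with Lemma 1(iii), we obtain
$$|A|\le O_P(1)(1+D)^{3/4}+o_P(1)D$$
uniformly in $t$. The right side is at most $\epsilon D+O_P(1)$ with probability tending to one. ∎

Under $M_1$, define
$$P=\tau\sum_k\lambda_kv_k\eta_k^2,\qquad Q=N+\tau\sum_k\lambda_k(1-v_k)\eta_k^2,\qquad F=\frac N2\log\Big(1+\frac PQ\Big).$$
For $J\ge0$, let $U_J$ be the variable of Lemma 2 for the sequence $(\eta_k^2-1)_{k>J}$, with $U_J=0$ if $J\ge q$. Then $EU_J^2\le22K$. For $J\geq1$, put $\Delta_J=\tau(1+\tau)U_JJ^{-1/5}$.

**Lemma 4.** *Let $\tau>0$ and $m\to\infty$. The following hold simultaneously for all $t$.*

*(i) $\Lambda G\le F\le\tau(1+U_0)G/2$, where $\Lambda>0$ is free of $t$ and $1/\Lambda=O_P(1)$.*

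*(ii) $\log L=F-D+o_P(1)\,G$, uniformly in $t$.*

*(iii) $H_J(t,\tau)$ is nonincreasing in $J$, and*
$$-\Delta_JG\le F-H_J(t,\tau)\le\Delta_JG+\frac\tau2\sum_{k\le J}\lambda_kv_k\eta_k^2 .$$

**Proof.** (i) Lemma 2 gives
$$P\le\tau(1+U_0)G,\qquad P+Q\le N\{1+\tau(1+U_0)\}.$$
Moreover $NP/\{2(P+Q)\}\le F\le P/2$, which gives the upper bound.

The average of $\eta_1^2,\dots,\eta_j^2$ is at least $1/2$ when $j\ge(2U_0)^5$, and it is always at least $\eta_1^2/j$. Summation by parts therefore yields
$$P\ge\tau G\min\{1/2,\ \eta_1^2/(2U_0)^5\}.$$

It remains to show that $1/\eta_1^2=O_P(1)$. If all entries of $\mathbf f_1$ are at most $\sqrt\delta$ in absolute value, the Berry–Esseen theorem gives $\Pr(|\eta_1|\le\delta)\le\delta+C\sqrt\delta$. Otherwise, conditioning on all but one of the $b_i$ gives
$$\Pr(|\eta_1|\le\delta)\le\sup_x\Pr(|b_1-x|\le\sqrt\delta).$$
Both bounds are free of the design. They vanish as $\delta\to0$, since $b_1$ has no atoms.

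(ii) We have
$$A-P=2\sqrt\tau\sum_k\sqrt{\lambda_k}\,v_k\eta_k\xi_k+\sum_kv_k(\xi_k^2-1)-(s^2-1)\sum_kv_k .$$
The weights $\sqrt{\lambda_k}v_k$ and $v_k$ are nonincreasing in $k$, and each sequence has sum at most $G$. By Lemma 1(ii), $G\ge v_1\lambda_1^{3/4}(\mathcal I/\lambda_1)^{1/4}$, so the first term of each is at most $\mathcal I^{-1/4}G$. Lemma 2 now gives
$$|A-P|\le\rho_nG,\qquad \rho_n=O_P(\mathcal I^{-1/20}+\nu^{-1/2})=o_P(1),$$
with $\rho_n$ free of $t$.

Let $t\to\infty$ in this inequality, so that $v_k\to1$. Since $W_T=Ns^2+\sum_k(z_k^2-s^2)$, we obtain $W_T=N+\tau\sum_k\lambda_k\eta_k^2+o_P(N)$. Thus $W_T-A=Q+o_P(N)$ uniformly in $t$. Because $Q\ge N$ and $P\le O_P(1)G$,
$$\Big|\frac A{W_T-A}-\frac PQ\Big|\le\frac{|A-P|}{W_T-A}+\frac{P\,|W_T-A-Q|}{Q(W_T-A)}=o_P(1)\frac GN .$$
As $P/Q\ge0$ and $G\le N$, the claim follows from (7) and the mean value theorem.

(iii) Let $P_J$ and $Q_J$ be $P$ and $Q$ with the terms $k\le J$ removed. For each removed index, $v_k/(1-v_k)\ge P_J/Q_J$ by Lemma 1(i). Restoring those terms therefore cannot decrease the ratio, and
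$$\frac{P_J}{Q_J}\le\frac PQ\le\frac{P_J}{Q_J}+\frac{P-P_J}N. \tag{14}$$
Note that $H_J=(N/2)\log(1+EP_J/EQ_J)$. The same argument, with each $\eta_k^2$ replaced by 1, shows that $H_J$ is nonincreasing in $J$.

Nonincreasing nonnegative weights satisfy $c_{J+1}\le J^{-1}\sum_kc_k$. Applying Lemma 2 to the weights $\lambda_kv_k$ and $\lambda_k$ for $k>J$ gives
$$|P_J-EP_J|\le\tau U_JJ^{-1/5}G,\qquad|Q_J-EQ_J|\le2\tau U_JJ^{-1/5}N.$$
Since $Q_J\ge N$ and $EP_J\le\tau G$, it follows that $|P_J/Q_J-EP_J/EQ_J|\le2\Delta_JG/N$. Combine this with (14) and the fact that $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$. ∎

**Proof of Theorem 1.**

(a) Put $E_n=\int e^{-D}d\Pi_n\le1$. For $0<\epsilon<1$, Jensen's inequality gives
$$\int e^{-(1+\epsilon)D}d\Pi_n\ge E_n^{1+\epsilon},\qquad\int e^{-(1-\epsilon)D}d\Pi_n\le E_n^{1-\epsilon}.$$
Lemma 3 then yields
$$|\log BF_{10}-\log E_n|\le\epsilon|\log E_n|+O_P(1).$$
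So consistency under $M_0$ is equivalent to $E_n\to0$, and in that case the stated rate holds. Finally, $E_n\to0$ if and only if $\Pi_n(D\le x)\to0$ for all $x$. By Lemma 1(vi), this is (9).

(b) Let $\tau>h$. Choose $\tau'\in(0,\tau)$ such that $B_J(\tau')\to\infty$ for every $J$. We can write
$$H_J(t,\tau)=\frac N2\int_{x_0}^{x_1}\frac{\tau}{1+\tau x}\,dx,$$
with $0\le x_0\le x_1\le1$ free of $\tau$. Comparing integrands gives
$$H_J(t,\tau')\le\zeta H_J(t,\tau),\qquad \zeta=\frac{\tau'(1+\tau)}{\tau(1+\tau')}<1.$$
Split $F=\zeta F+(1-\zeta)F$ and apply parts (iii) and (i) of Lemma 4 to the two terms. This gives
$$F\ge H_J(t,\tau')+\{(1-\zeta)\Lambda-\Delta_J\}G.$$

Fix $\delta>0$. Since $1/\Lambda=O_P(1)$ and $EU_J^2\le22K$, there is a fixed $J$ such that $(1-\zeta)\Lambda-\Delta_J\ge2/J$ with probability at least $1-\delta$ for all large $n$. By Lemma 4(ii),
$$\liminf\Pr\{BF_{10}\ge B_J(\tau')\}\ge1-\delta.$$
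As $\delta$ is arbitrary, the Bayes factor is consistent at $\tau$.

Now let $0<\tau<h$. For some $J_0$, the sequence $B_{J_0}(\tau)$ is bounded along a subsequence. Choose a fixed $J\ge J_0$ such that $\Pr\{\Delta_J\le1/(3J_0)\}\ge1/2$ for every design. Consider the event
$$\Delta_J\le\frac1{3J_0}\quad\text{and}\quad\frac\tau2\sum_{k\le J}\lambda_kv_k\eta_k^2\le\frac G{3J_0}\ \text{ for all }t. \tag{15}$$
Its probability has a positive lower limit in each of the two cases.

- For normal effects, the $\eta_k$ are independent standard normal variables. The second requirement holds when $\max_{k\le J}\eta_k^2\le2/(3\tau J_0)$. This event is independent of $\Delta_J$, and its probability is bounded away from zero.
- If $\lambda_1^2/\mathcal I\to0$, Lemma 1(ii) gives $\lambda_kv_k\le\lambda_1^2G/\mathcal I$. The second requirement then has probability tending to one.

By Lemma 4, on the event (15) and outside an event of vanishing probability,
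$$\log L\le H_{J_0}(t,\tau)+G/J_0-D\qquad\text{for all }t.$$
Hence $BF_{10}\le B_{J_0}(\tau)$ with probability bounded away from zero for large $n$, and consistency fails.

(c) Since $H_J\ge0$, condition (10) implies $h=0$. By (b), $h=0$ implies consistency at every $\tau>0$.

Suppose instead that (10) fails for some $\epsilon$. Choose $\tau>0$ so small that $\Pr\{\tau(1+U_0)\le\epsilon\}\ge1/2$ for every design. By parts (i) and (ii) of Lemma 4,
$$\liminf\Pr\Big\{BF_{10}\le\int e^{\epsilon G-D}d\Pi_n\Big\}\ge\frac12 .$$
Thus the Bayes factor is inconsistent at this $\tau$. ∎

**Proof of Theorem 2.**

(a) Along a subsequence, either $n-p$ or $n-\max_ir_i$ is bounded. Suppose a sequence of tests has rejection probability tending to zero at every null parameter.

In the first case, pass to a further subsequence on which the list of unit sizes exceeding one is fixed. Compare $(\mu,\sigma^2,\sigma_a^2)=(0,2,0)$ with $(0,1,1)$. The units of size one have the same law under both. The likelihood ratio therefore has a null distribution that is free of $n$, so it is uniformly integrable. Hence the rejection probability also tends to zero at $(0,1,1)$.

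In the second case, let unit 1 be the largest, and pass to a subsequence on which the list of other sizes is fixed. Under $(\mu,1,0)$ with $\mu\sim N(0,1)$, the rejection probability tends to zero by dominated convergence. Compare this joint law of $(\mu,\mathbf Y)$ with the law of $(a_1,\mathbf Y)$ under $(0,1,1)$. The likelihood ratio involves only the first coordinate and the observations outside unit 1. Its distribution is again free of $n$, and the same conclusion follows.

(b) Take one unit of size $l$ and $l$ units of size one. Then $m=l-1$, $\lambda_1=(l+1)/2$ and $\lambda_2=\dots=\lambda_l=1$. The statistic $W=\sum_{k\ge2}z_k^2$ is the sum of squares of the $l$ single observations about their mean. Under $M_0$ it is an independent copy of $W_E$. Put $T=(W-W_E)/(W+W_E)$.

In (6), $z_1^2$ has the smallest weight. The ratio in braces is therefore at most
$$\frac{W_E+W/(1+t)}{W_E+W}=\frac{1+t(1-T)/2}{1+t}\le1 .$$
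Using $N/2\ge l-1$ and $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get
$$\log L(t)\ge-\tfrac12\log(1+lt)+(l-1)(Tt/2-t^2/4).$$

The tail probability of $e_{11}^2$ is asymptotic to a constant times $x^{-\theta/2}$. By the stable central limit theorem (Feller, 1971, Section XVII.5), $(W-W_E)/l^{2/\theta}$ converges to a nondegenerate symmetric stable law; the corrections for the sample means are $O_P(1)$. Also $(W+W_E)/(2l)\to1$ in probability.

Choose $\gamma\in(1-2/\theta,\,1/2)$. Then $\Pr(T\ge l^{-\gamma})\to1/2$. On this event,
$$BF_{10}\ge(1+l)^{-1/2}\exp\{(l-1)l^{-2\gamma}/16\}\ \Pi\big([l^{-\gamma}/2,\,l^{-\gamma}]\big).$$
The prior mass decays only polynomially, so the right side tends to infinity. ∎

**Proof of Corollary 1.** By Lemma 1(ii),
$$\epsilon G(t)-D(t)\ge\epsilon tm/8\qquad(0<t\le\epsilon\le1). \tag{16}$$
This and Lemma 1(iii) give two criteria.

**(S)** Condition (10) holds if, for each $\epsilon\in(0,1]$, there is $\delta>0$ with $\log\Pi_n([\delta,\epsilon])=o(m)$.

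**(F)** Condition (10) fails if, along a subsequence, $D(t_n)\ge cm$ and $\Pi_n((0,t_n))\le e^{-cm}$ for some $t_n$ and $c>0$.

Criterion (S) is immediate from (16). For (F), take $\epsilon<\min(1/16,c/4)$. Then $\epsilon G-D\le2\epsilon m-D/2$, so the integral in (10) is at most $e^{2\epsilon m}(e^{-cm}+e^{-cm/2})\to0$.

Note also that if $p/m\not\to0$, then $\min(\nu,q)/m$ is bounded away from zero along a subsequence. On that subsequence, Lemma 1(iv) gives
$$D(t_0)\ge c(t_0)\,m,\quad c(t_0)>0,\qquad\text{for each fixed }t_0>0. \tag{17}$$

(a) Condition (9) holds because $\mathcal I\to\infty$. If $\Pi$ charges every interval $(0,\epsilon]$, then (S) applies.

If $p/m\to0$, then $\nu/N\to1$, so $N\bar\lambda=O(m)$ by Lemma 1(i). For fixed $t$, concavity gives
$$D(t)\le\frac q2\log(1+tN\bar\lambda/q)=o(m).$$
Thus $\epsilon G(t)-D(t)\to\infty$ by Lemma 1(ii), and Fatou's lemma gives (10). If neither condition holds, use (17) and (F).

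(b) The prior law of $\kappa t$ is fixed, so (9) is equivalent to $\kappa/\sqrt{\mathcal I}\to0$. Assume this, so that $\kappa\le2m$ eventually. From (4),
$$\Pi_n([\epsilon/2,\epsilon])\ge c_\epsilon\min(\kappa^{\beta+1},\kappa^{-\alpha-1}).$$
Hence (S) applies when $\log\kappa=o(m)$.

Otherwise $\kappa\le e^{-cm}$ along a subsequence, for some $c>0$. Take $t_n=\kappa^{-1/2}$. Then $\Pi_n((0,t_n))=O(\kappa^{(\beta+1)/2})$, and Lemma 1(iv) gives $D(t_n)\ge cm/8-1/2$. So (F) applies.

(c) Under the prior, $t=\Gamma_1/(\kappa\Gamma_2)$, where $\Gamma_1$ and $\Gamma_2$ are independent unit-scale gamma variables with shapes $\nu/2-\alpha-1$ and $\alpha+1$. Also
$$1/2\le\min(\nu,p)/2\le\nu/\kappa\le p.$$
Hence $1/t$ is bounded in prior probability, which gives (9).

With $x=2\nu/(3\kappa\epsilon)\in[1/3,\,p/\epsilon]$, we have for large $n$
$$\Pi_n([\epsilon/4,\epsilon])\ge\Pr(\nu/3\le\Gamma_1\le2\nu/3)\Pr(x\le\Gamma_2\le2x)\ge ce^{-2p/\epsilon}.$$
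So (S) applies if $p/m\to0$. Otherwise, along the subsequence in (17),
$$\Pi_n((0,1))\le\Pr(\Gamma_1\le\nu/4)+\Pr\{\Gamma_2\ge\nu/(4\kappa)\}.$$
Both terms are exponentially small in $m$ by Chernoff's bound. Thus (F) applies with $t_n=1$. ∎

**Proof of Corollary 2.** Here $m$, $q$ and $\nu$ are of order $n$, and $\lambda_1^2/\mathcal I\to0$. By Theorem 1(b), it suffices to evaluate (8).

By interlacing, the empirical distribution of $\lambda_1,\dots,\lambda_q$ converges to the law of $R$. Hence $u\to1-t\ell$ and $N^{-1}\sum_{k>J}\lambda_k(1-v_k)\to\ell/(1-t\ell)$. Also $\log B(\alpha+1,\beta+1)=O(\log n)$. Uniformly on compact subsets of $(0,\infty)$, it follows that
$$\frac2n\{H_J(t,\tau)-D(t)+\log\pi(t)\}\to\Phi(t)=\log\frac{1+\tau}{\varphi(t)\{1-t\ell(t)+\tau\ell(t)\}}.$$
The function $\Phi$ tends to $-\infty$ at both ends of $(0,\infty)$, so it attains its maximum.

To control the tails, note that $H_J\le(N/2)\log(1+\tau)$ and
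$$\log\Pi_n((0,\delta])\le(\nu/2)\log(\kappa\delta)+O(\log n).$$
For $t\ge1/\delta$, Lemma 1(iv) bounds $D(t)/n$ below by a constant that tends to infinity as $\delta\to0$. Both tails are therefore negligible on the exponential scale when $\delta$ is small. Since $0\le G\le N$, every limit point of $(2/n)\log B_J(\tau)$ lies in $[\max\Phi,\ \max\Phi+2/J]$.

The sign of $\Phi$ is that of
$$\tau(1-\varphi\ell)-\{\varphi(1-t\ell)-1\}.$$
Moreover $\varphi(1-t\ell)>1$, because $D\ge0$. Hence $\max\Phi$ is positive when $\tau$ exceeds the right side of (11), and negative when $\tau$ is below it. This proves (11).

If $R\equiv r$, the arithmetic–geometric mean inequality gives
$$\varphi(1-t\ell+\tau\ell)=\frac{1+\tau+(r-1)t}{(rt)^{1-1/r}}\ge\{r(1+\tau)\}^{1/r},$$
with equality at $t=1+\tau$. So $\max\Phi>0$ exactly when $(1+\tau)^{r-1}>r$. ∎

**Proof of Corollary 3.** In (a), the prior law of $t$ is that of $\Gamma_1/(r\Gamma_2)$, with independent gamma variables of shapes $\beta+1$ and $\alpha+1$. Since $\nu\ge n/2$, both shapes tend to infinity. Also $(\beta+1)/\{r(\alpha+1)\}=n^{-1/4}$, so $n^{1/4}t\to1$ in prior probability, and $n/2\le m\le n$. In (b), the prior is the point mass at $m^{-1/4}$. In both cases,
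$$\Pi_n\big([m^{-1/4}/2,\ 2m^{-1/4}]\big)\to1 .$$
Condition (9) follows from $\mathcal I\ge m/2$, and condition (10) follows from (16). ∎
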